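\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\title{Why Is One-Point Residual Feedback Linear in the Dimension?\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ye2025} proved that the one-point residual feedback algorithm of \citet{zhang2022} minimizes a convex Lipschitz function on $\RR^d$ to precision $\varepsilon$ with $\cO(d\varepsilon^{-2})$ function values. Their proof depends on concentration of measure on the sphere.

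This paper gives a self-contained proof that uses only calculus and rotational symmetry. Up to a contracting error, a residual is the difference between the values at two independent points of one sphere. Integrating along the arc between those points saves the required factor $d$. The argument covers the original parameters and gives the explicit iteration count $21dL_0^2\norm{x_1-x^*}^2\varepsilon^{-2}$. The same recursion also handles the smooth, strongly convex, nonconvex and stochastic cases, replacing four separate variance estimates. For smooth deterministic problems, it removes the earlier requirement that the number of iterations be at least of order $d^4$.
\end{abstract}

\section{Introduction}

We study the unconstrained problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d} f(x),
\end{equation}
where $f$ is $L_0$-Lipschitz and can be accessed only through its values. In the deterministic setting a query at $x$ returns $f(x)$. In the stochastic setting it returns a sample $f(x,\xi)$ with mean $f(x)$.

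Zeroth-order (ZO) algorithms build gradient estimates from such queries. With two queries per iteration, $\cO(d\varepsilon^{-2})$ queries suffice for convex Lipschitz objectives \citep{shamir2017}. The classical estimator with one query per iteration is $\frac d\alpha f(x+\alpha u)u$, where $u$ is a random unit vector \citep{flaxman2005}. Its variance blows up as the radius $\alpha$ shrinks. To counter this, \citet{zhang2022} subtract the value observed in the preceding iteration. With independent directions $u_t$ uniform on the unit sphere, their \emph{residual feedback} estimator reads
\begin{equation}\label{eq:g}
g_t=\frac d\alpha\Big(f(x_t+\alpha u_t)-f(x_{t-1}+\alpha u_{t-1})\Big)u_t .
\end{equation}
For the Gaussian version they obtain the complexity $\cO(d^2\varepsilon^{-2})$. The main theorem of \citet[Theorem~5]{ye2025} shows that Eq.~\eqref{eq:g} attains $\cO(d\varepsilon^{-2})$, the two-point rate. We know of no other proof of this result.

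The difficulty is to show that $\EE\norm{g_t}^2=\cO(dL_0^2)$, since a direct use of the Lipschitz condition gives only $\cO(d^2L_0^2)$. \citet{ye2025} center each of the two values at its own spherical mean and bound the two fluctuations by their fourth moments. They then invoke Lemma~9 of \citet{shamir2017}, which is obtained by integrating the sub-Gaussian tail in L\'evy's concentration inequality \citep{ledoux2001}. Smooth and stochastic objectives take three further variance computations.

Our route is to move both queries to the same sphere, where they become two independent uniform points. Join these points by an arc of a great circle. At each point of the arc, the direction of travel is uniform in a tangent space of dimension $d-1$. The mean squared slope of $f$ along the arc is therefore at most $L_0^2/(d-1)$, which supplies the missing factor. Table~\ref{tb:cmp} compares the two analyses.

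\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{ye2025} & This paper\\
\midrule
Saving of a factor $d$ (Lipschitz case) & L\'evy concentration, cited & one integral along an arc\\
Bound on $\EE\norm{g_t}^2$ & $12c_0dL_0^2$, $c_0$ unspecified & $15dL_0^2$\\
Variance recursions & four, derived separately & one\\
Remainder term (smooth case) & $10d^2L^2\alpha^2$ & $10dL^2\alpha^2$\\
Dimension restriction (smooth case) & $T\gtrsim d^4$ or $\varepsilon\lesssim d^{-2}$ & none\\
\bottomrule
\end{tabular}
\caption{Two analyses of the same algorithm. The last three rows other than the count of recursions refer to the deterministic setting.}\label{tb:cmp}
\end{table}

The ingredients have precedents. \citet[Lemma~6]{zhang2022} already move the two queries to a common center to get a perturbed contraction, but their perturbation has order $d^2$. The inequality we need on the sphere is a weak form of the classical Poincar\'e inequality, which \citet{akhavan2023} apply to two-point estimators. We prove it by carrying out the Maurey--Pisier rotation argument \citep{pisier1986,bobkov2023} on great circles, and we claim no novelty for that inequality or that method. The final step is the textbook analysis of stochastic gradient descent, applied to a smoothed objective as in \citet{flaxman2005} and \citet{ye2025}.

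The paper contributes the following.
\begin{itemize}
\item[(i)] \textbf{An elementary proof of the main theorem.} The whole proof of Theorem~\ref{thm:main}, including every lemma it uses, is in Appendices~\ref{app:prelim} and~\ref{app:ns}. It needs no tail bound, isoperimetric inequality, spectral theory or fourth moment.
\item[(ii)] \textbf{One recursion for all settings.} The other convergence theorems of \citet{ye2025} follow from Eq.~\eqref{eq:rec} in a few lines each, with one correction noted in Section~\ref{sec:stoch}. The main theorem does not depend on these extensions.
\item[(iii)] \textbf{Sharper statements.} All constants are explicit. The smooth rates hold without a dimension-dependent restriction on $\varepsilon$, and the stochastic bounds need no assumption on sample gradients.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We fix notation, state two facts about averages over balls and spheres, and describe the algorithm.

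\subsection{Notation and Assumption}

Throughout, $|f(x)-f(y)|\le L_0\norm{x-y}$ in the Euclidean norm, and $f^*=\inf f>-\infty$. We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. We call it \emph{$\mu$-strongly convex} if $f-\frac\mu2\norm{\cdot}^2$ is convex, so that $\mu=0$ gives ordinary convexity. In the convex cases we assume that a minimizer $x^*$ exists. For the initial point $x_1$, put
\[
R=\norm{x_1-x^*},\qquad \Delta=f(x_1)-f^*.
\]
The vectors $u,v$ are independent and uniform on the unit sphere, and $\tu$ is uniform in the unit ball. By symmetry, $\EE u=\EE\tu=0$ and $\EE[uu^\top]=I_d/d$.

\subsection{Properties of Ball and Sphere Averages}

The smoothed objective is $f_\alpha(x)=\EE f(x+\alpha\tu)$. The following properties are standard; see \citet{flaxman2005} for the first.

\begin{lemma}\label{lem:smooth}
For every $\alpha>0$:
\begin{enumerate}
\item $f_\alpha$ is $C^1$, and $\nabla f_\alpha(x)=\frac d\alpha\EE[f(x+\alpha u)u]$.
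\item $f_\alpha$ is $L_0$-Lipschitz, and $|f_\alpha-f|\le L_0\alpha$.
\item If $f$ is $\mu$-strongly convex with $\mu\ge0$, then so is $f_\alpha$, and $f_\alpha\ge f$.
\item If $f$ is $L$-smooth, then so is $f_\alpha$. Moreover $|f_\alpha-f|\le L\alpha^2/2$ and $\norm{\nabla f_\alpha-\nabla f}\le L\alpha$.
\end{enumerate}
\end{lemma}

The next lemma is the great circle estimate, and it is where the factor $d$ is saved.

\begin{lemma}\label{lem:arc}
Let $h:\RR^d\to\RR$ be $C^1$, with $\norm{\nabla h}\le\ell$ on the closed unit ball. Then
\[
\EE\big(h(u)-h(v)\big)^2\le\frac{20\,\ell^2}{3d}.
\]
\end{lemma}

\subsection{One-Point Residual Feedback ZO Algorithm}

Algorithm~\ref{alg} makes $T+1$ queries in $T$ iterations. All our results assume that
\begin{equation}\label{eq:step}
0<\eta\le\frac{\alpha}{3dL_0}.
\end{equation}

\begin{algorithm}[H]
\caption{One-Point Residual Feedback with Spherical Directions}\label{alg}
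\begin{algorithmic}[1]
\STATE {\bf Input:} point $x_1$, radius $\alpha$, step size $\eta$, number of iterations $T$.
\STATE Set $x_0=x_1$, draw $u_0$ uniformly from the unit sphere, and query $y_0=f(x_0+\alpha u_0)$.
\FOR{$t=1,\dots,T$}
\STATE Draw an independent uniform unit vector $u_t$ and query $y_t=f(x_t+\alpha u_t)$.
\STATE Set $g_t=\frac d\alpha(y_t-y_{t-1})u_t$ and $x_{t+1}=x_t-\eta g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both $x_t$ and $y_{t-1}$ are determined by $u_0,\dots,u_{t-1}$. Since $\EE u_t=0$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:mean}
\EE[g_t\mid u_0,\dots,u_{t-1}]=\nabla f_\alpha(x_t).
\end{equation}

\begin{remark}
\citet{ye2025} display the Gaussian estimator in their introduction, but their proofs analyze Eq.~\eqref{eq:g} with $x_0=x_1$. Their Theorem~5 is printed without an expectation sign, but its proof bounds the expected error. On both points we follow their proofs.
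\end{remark}

\begin{remark}
No function with $\mu>0$ is both $\mu$-strongly convex and Lipschitz on all of $\RR^d$. The strongly convex statements, here and in \citet{ye2025}, thus require a local reading of the Lipschitz condition. For our proofs it suffices that $f$ be $L_0$-Lipschitz on a set that almost surely contains the balls of radius $2\alpha$ around $x^*$ and the iterates.
\end{remark}

\section{Convergence Analysis for Deterministic Optimization}\label{sec:det}

\subsection{Nonsmooth Convex Case}\label{sec:ns}

We begin with the second moment of the estimator. Define
\[
G_t=\EE\norm{g_t}^2,\qquad
V(x)=\frac{d^2}{\alpha^2}\,\EE\big(f(x+\alpha u)-f(x+\alpha v)\big)^2 .
\]
Thus $V(x)$ is the second moment that the estimator would have if the iterates stayed at $x$. In particular, $G_1=V(x_1)$.

\begin{lemma}\label{lem:rec}
For every $t\ge1$,
\begin{equation}\label{eq:rec}
G_{t+1}\le\tfrac13G_t+\tfrac32\,\EE V(x_t).
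\end{equation}
Moreover, $V(x)\le\frac{20}{3}dL_0^2$ for every $x$, and $G_t\le15dL_0^2$ for every $t$.
\end{lemma}

With this lemma, the main theorem is a single telescoping sum.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be convex and $L_0$-Lipschitz. For all $d,T\ge1$, Algorithm~\ref{alg} under Eq.~\eqref{eq:step} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\EE\big[f(x_t)-f^*\big]\le\frac{R^2}{2\eta T}+\frac{15}{2}\eta dL_0^2+L_0\alpha .
\end{equation}
For $\alpha=\sqrt{d/T}$ and $\eta=1/(3L_0\sqrt{dT})$, the right side equals $\frac12(3R^2+7)L_0\sqrt{d/T}$.
\end{theorem}

For these parameters, \citet[Theorem~5]{ye2025} give $(3R^2+4c_0+1)L_0\sqrt{d/T}$. Here $c_0$ is a constant such that $\sqrt{\EE(h(u)-\EE h(u))^4}\le c_0/d$ for all $1$-Lipschitz $h$. Taking $h$ to be a coordinate shows that $c_0\ge1$, so Theorem~\ref{thm:main} implies their bound. Tuning $\alpha$ to the precision gives the sample complexity.

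\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main}, take $\alpha=\varepsilon/(7L_0)$ and $\eta=\alpha/(3dL_0)$. Then the average $\bar x$ of $x_1,\dots,x_T$ satisfies $\EE f(\bar x)-f^*\le\varepsilon$ whenever
\[
T\ge\frac{21\,dL_0^2R^2}{\varepsilon^2}.
\]
\end{corollary}

Strong convexity changes only the weights in the sum.

\begin{theorem}\label{thm:ns_mu}
Suppose also that $f$ is $\mu$-strongly convex and that $\rho=1-\mu\eta/2\in(0,1)$. Let $\hat x$ be the average of $x_1,\dots,x_T$ with weights proportional to $\rho^{-t}$. Then
\[
\EE f(\hat x)-f^*\le\frac{\mu R^2}{4(\rho^{-T}-1)}+\frac{15}{2}\eta dL_0^2+L_0\alpha .
\]
\end{theorem}

The last two terms sum to at most $\frac72L_0\alpha$, so this implies Theorem~7 of \citet{ye2025}. With the parameters of Corollary~\ref{cor:main}, the complexity is $\cO\big(\frac{dL_0^2}{\mu\varepsilon}\log(1+\frac{\mu R^2}{\varepsilon})\big)$.

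\subsection{Smooth and Convex Case}\label{sec:sm}

For smooth objectives we keep Eq.~\eqref{eq:rec} and improve the bound on $V$. Write $a_t=\EE\norm{\nabla f_\alpha(x_t)}^2$.

\begin{lemma}\label{lem:V}
If $f$ is $L$-smooth, then $V(x)\le2d\norm{\nabla f_\alpha(x)}^2+\frac{20}{3}dL^2\alpha^2$. Consequently,
\begin{equation}\label{eq:rec_sm}
G_{t+1}\le\tfrac13G_t+3da_t+10dL^2\alpha^2 .
\end{equation}
\end{lemma}

In the smooth cases we require
\[
\eta\le\bar\eta:=\min\Big\{\frac{\alpha}{3dL_0},\ \frac1{10dL}\Big\}.
\]
This range contains the step sizes of all the smooth theorems in \citet{ye2025}.

\begin{theorem}\label{thm:sm}
Let $f$ be convex, $L_0$-Lipschitz and $L$-smooth, and let $\eta\le\bar\eta$. Then
\[
\frac1T\sum_{t=1}^T\EE\big[f(x_t)-f^*\big]\le\frac{R^2}{\eta T}+\frac{10\eta dL_0^2}{T}+20\eta dL^2\alpha^2+\frac{L\alpha^2}{2}.
\]
\end{theorem}

\begin{theorem}\label{thm:sm_mu}
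If in addition $f$ is $\mu$-strongly convex with $\mu>0$, then
\[
\EE f(x_{T+1})-f^*\le(1-\mu\eta)^T\big(\Delta+7\eta^2dLL_0^2\big)+\frac{10\eta dL^3\alpha^2}{\mu}+L\alpha^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:sm}
Let $\alpha^2=\varepsilon/(6L)$. For $\varepsilon\le LR^2$ and $\eta=\bar\eta$, the bound in Theorem~\ref{thm:sm} is at most $\varepsilon$ after
\[
T=\cO\Big(dR^2\Big(\frac{L_0L^{1/2}}{\varepsilon^{3/2}}+\frac L\varepsilon\Big)\Big)
\]
iterations. For $\varepsilon\le\Delta$ and $\eta=\min\{\bar\eta,\mu/(10dL^2)\}$, the same holds in Theorem~\ref{thm:sm_mu} with
\[
T=\cO\Big(d\Big(\frac{L_0L^{1/2}}{\mu\varepsilon^{1/2}}+\frac{L^2}{\mu^2}\Big)\log\frac{2\Delta}{\varepsilon}\Big).
\]
\end{corollary}

Theorems~\ref{thm:sm} and~\ref{thm:sm_mu} imply Theorems~1 and~3 of \citet{ye2025} term by term, with $d$ in place of $d^2$ in the remainder. For this reason Corollary~\ref{cor:sm} needs neither of their conditions $T\gtrsim d^4$ and $\varepsilon\lesssim d^{-2}$.

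\subsection{Smooth and Nonconvex Case}\label{sec:nc}

\begin{theorem}\label{thm:nc}
Let $f$ be $L_0$-Lipschitz and $L$-smooth, and let $\eta\le\bar\eta$. Then
\[
\frac1T\sum_{t=1}^T\EE\norm{\nabla f(x_t)}^2\le\frac{4\Delta+2L\alpha^2}{\eta T}+\frac{28\eta dLL_0^2}{T}+40\eta dL^3\alpha^2+2L^2\alpha^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:nc}
For $\varepsilon^2\le L\Delta$, $\alpha=\varepsilon/(4L)$ and $\eta=\bar\eta$, this bound is at most $\varepsilon^2$ after $T=\cO\big(dL\Delta(L_0\varepsilon^{-3}+\varepsilon^{-2})\big)$ iterations.
\end{corollary}

Theorem~\ref{thm:nc} implies Theorem~9 of \citet{ye2025}, and the condition $T\gtrsim d^4$ in their Corollary~10 is again unnecessary.

\section{Convergence Analysis for Stochastic Optimization}\label{sec:stoch}

Now let Algorithm~\ref{alg} observe $y_t=f(x_t+\alpha u_t,\xi_t)$, where the samples $\xi_t$ are i.i.d.\ and independent of the directions. The only effect of the noise on the analysis is to add a constant to $V$.

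\begin{theorem}\label{thm:stoch}
Assume that $\EE_\xi f(x,\xi)=f(x)$ and $\EE_\xi(f(x,\xi)-f(x))^2\le\sigma_0^2$ for all $x$. Put $\nu=d^2\sigma_0^2/\alpha^2$. The theorems of Section~\ref{sec:det} remain valid after adding to their bounds
\[
5\eta\nu\ \ \text{(Theorems~\ref{thm:main}, \ref{thm:ns_mu}, \ref{thm:sm})},\qquad
4L\eta\nu/\mu\ \ \text{(Theorem~\ref{thm:sm_mu})},\qquad
20L\eta\nu\ \ \text{(Theorem~\ref{thm:nc})}.
\]
\end{theorem}

This implies Theorems~11, 13, 15 and~17 of \citet{ye2025}, without assuming that $f(\cdot,\xi)$ is smooth or that its gradient has bounded variance. It also gives their Theorem~19, except that our noise term carries a factor $L$. That factor comes from the descent inequality and is omitted in their computation.

We do not reproduce their least-squares refinement. It rests on their Proposition~1, which fails as stated: for $d=1$ and design points $1$ and $2$, its left side grows like $x^4$ and its right side like $x^2$.

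\section{Conclusion}

Residual feedback is linear in the dimension for two elementary reasons. With a small step size, the motion of the iterate contributes only a contracting term to the estimator. What remains is an increment of $f$ along a random great circle, whose mean square is $\cO(L_0^2\alpha^2/d)$. These two facts prove the main theorem of \citet{ye2025} with explicit constants, and they also cover smooth objectives and noisy values. With noise, the bounds obtained here remain quadratic in $d$.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The area of the unit sphere is $d$ times the volume of the unit ball. For $f\in C^1$, the divergence theorem therefore gives $\alpha\,\EE\nabla f(x+\alpha\tu)=d\,\EE[f(x+\alpha u)u]$, which is item~1. A continuous $f$ is a locally uniform limit of $C^1$ functions. Their ball averages and the formulas for their gradients converge locally uniformly, so item~1 passes to the limit.

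Averaging translates preserves Lipschitz continuity, smoothness and strong convexity. Jensen's inequality gives $f_\alpha\ge f$ for convex $f$. The three error bounds follow from $\norm{\tu}\le1$; for the bound $L\alpha^2/2$, note that the linear Taylor term has mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
For $d\le3$, the trivial bound $\ell^2\EE\norm{u-v}^2=2\ell^2$ suffices. Let $d\ge4$. Let $\theta\in[0,\pi]$ be the angle between $u$ and $v$, and let $\gamma:[0,\theta]\to\RR^d$ be the shortest unit-speed arc of the sphere from $u$ to $v$. This arc is almost surely unique. By the Cauchy--Schwarz inequality,
\[
\big(h(v)-h(u)\big)^2\le\theta\int_0^\theta\dotprod{\nabla h(\gamma(s)),\gamma'(s)}^2\,ds .
\]
Applying a fixed orthogonal map to $(u,v)$ preserves its law and the angle $\theta$, and applies the same map to $\gamma$. Hence, given $\theta$ and $\gamma(s)$, the velocity $\gamma'(s)$ is a uniform unit vector in the $(d-1)$-dimensional space $\gamma(s)^\perp$. The integrand thus has conditional mean at most $\ell^2/(d-1)$.

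Replacing $v$ by $-v$ shows that $\EE\theta=\pi/2$, so $\EE\theta^2\le\pi\,\EE\theta\le5$. Therefore
\[
\EE\big(h(v)-h(u)\big)^2\le\frac{\ell^2\,\EE\theta^2}{d-1}\le\frac{5\ell^2}{d-1}\le\frac{20\,\ell^2}{3d}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:ns}}\label{app:ns}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Put $B_t=f(x_t+\alpha u_{t+1})-f(x_t+\alpha u_t)$. Replacing $x_{t+1}$ by $x_t$ in the query $y_{t+1}$ changes its value by at most $L_0\eta\norm{g_t}$. By Eq.~\eqref{eq:step},
\begin{equation}\label{eq:path}
\norm{g_{t+1}}=\frac d\alpha|y_{t+1}-y_t|\le\frac13\norm{g_t}+\frac d\alpha|B_t| .
\end{equation}
The pair $(u_t,u_{t+1})$ is independent of $x_t$, so $\frac{d^2}{\alpha^2}\EE B_t^2=\EE V(x_t)$. Squaring Eq.~\eqref{eq:path} and using $(\frac a3+b)^2\le\frac13a^2+\frac32b^2$ proves Eq.~\eqref{eq:rec}.

Next, apply Lemma~\ref{lem:arc} with $\ell=L_0$ to the $C^1$ function $h(z)=f_\delta(x+\alpha z)/\alpha$, and let $\delta\to0$. Since $f_\delta\to f$ uniformly, we get $V(x)\le\frac{20}3dL_0^2$. Thus $G_1\le\frac{20}3dL_0^2$ and $G_{t+1}\le\frac13G_t+10dL_0^2$. By induction, $G_t\le15dL_0^2$.
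\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r_t=\EE\norm{x_t-x^*}^2$ and $e_t=\EE f_\alpha(x_t)-f_\alpha(x^*)$. For later use, let $\mu\ge0$ be a strong convexity parameter of $f$. Expanding the square and using Eq.~\eqref{eq:mean},
\begin{equation}\label{eq:dist}
r_{t+1}=r_t-2\eta\,\EE\dotprod{\nabla f_\alpha(x_t),x_t-x^*}+\eta^2G_t\le(1-\mu\eta)r_t-2\eta e_t+\eta^2G_t .
\end{equation}
Lemma~\ref{lem:smooth} gives $\EE f(x_t)-f^*\le e_t+L_0\alpha$, and Lemma~\ref{lem:rec} gives $G_t\le15dL_0^2$. Hence
\begin{equation}\label{eq:one}
\EE f(x_t)-f^*\le\frac{(1-\mu\eta)r_t-r_{t+1}}{2\eta}+\frac{15}2\eta dL_0^2+L_0\alpha .
\end{equation}
Take $\mu=0$ and average over $t=1,\dots,T$. Since $r_1=R^2$ and $r_{T+1}\ge0$, Eq.~\eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The last two terms of Eq.~\eqref{eq:main} sum to $\frac72L_0\alpha=\varepsilon/2$. The first equals $21dL_0^2R^2/(2\varepsilon T)\le\varepsilon/2$. Apply Jensen's inequality.
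\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns_mu}]
In Eq.~\eqref{eq:one}, bound $1-\mu\eta$ by $\rho$, multiply by $\rho^{-t}$, and sum over $t$. The distance terms telescope to at most $R^2/(2\eta)$. Divide by $\sum_{t=1}^T\rho^{-t}=2(\rho^{-T}-1)/(\mu\eta)$ and apply Jensen's inequality.
\end{proof}

\section{Proofs of Sections~\ref{sec:sm} and~\ref{sec:nc}}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Put $p=\nabla f_\alpha(x)$, $q=\nabla f(x)$ and $H=(f(x+\alpha u)-f(x+\alpha v))/\alpha$. Then $V(x)=d^2\EE H^2$, and $\EE[H(u-v)]=2p/d$ by Lemma~\ref{lem:smooth}. The function $h(z)=f(x+\alpha z)/\alpha-\dotprod{q,z}$ satisfies $\norm{\nabla h}\le L\alpha$ on the unit ball. By Lemma~\ref{lem:arc},
\[
\frac{20L^2\alpha^2}{3d}\ge\EE\big(H-\dotprod{q,u-v}\big)^2=\EE H^2-\frac4d\dotprod{p,q}+\frac2d\norm q^2\ge\EE H^2-\frac2d\norm p^2 .
\]
Multiply by $d^2$ and insert the result in Eq.~\eqref{eq:rec}.
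\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
A gradient step on $f_\alpha$ with step size $1/L$ decreases it by at least $\norm{\nabla f_\alpha}^2/(2L)$. Also $\inf f_\alpha\ge f^*\ge f_\alpha(x^*)-L\alpha^2/2$. Hence $a_t\le2Le_t+L^2\alpha^2$. Summing Eq.~\eqref{eq:rec_sm} now gives
\[
\sum_{t=1}^TG_t\le\frac32G_1+\sum_{t=1}^T\Big(\frac92da_t+15dL^2\alpha^2\Big)\le10dL_0^2+9dL\sum_{t=1}^Te_t+20TdL^2\alpha^2 .
\]
Insert this in the sum of Eq.~\eqref{eq:dist}, with $\mu=0$, to obtain
\[
(2-9\eta dL)\sum_{t=1}^Te_t\le\frac{R^2}\eta+10\eta dL_0^2+20\eta TdL^2\alpha^2 .
\]
The right side is nonnegative and $2-9\eta dL\ge1$, so the right side also bounds $\sum_te_t$. Finally, $\EE f(x_t)-f^*\le e_t+L\alpha^2/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sm_mu} and~\ref{thm:nc}]
Let $D_t=\EE f_\alpha(x_t)-\inf f_\alpha$ and $\Phi_t=D_t+L\eta^2G_t\ge0$. By Lemmas~\ref{lem:smooth} and~\ref{lem:rec} and $\inf f_\alpha\ge f^*$,
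\begin{equation}\label{eq:phi1}
\Phi_1\le\Delta+\tfrac12L\alpha^2+7\eta^2dLL_0^2 .
\end{equation}
Smoothness and Eq.~\eqref{eq:mean} give $D_{t+1}\le D_t-\eta a_t+\frac12L\eta^2G_t$. Add $L\eta^2$ times Eq.~\eqref{eq:rec_sm} and use $3\eta dL\le\frac12$:
\begin{equation}\label{eq:phi}
\Phi_{t+1}\le D_t+\tfrac56L\eta^2G_t-\tfrac\eta2a_t+10\eta^2dL^3\alpha^2 .
\end{equation}

In the strongly convex case, $a_t\ge2\mu D_t$, and $\mu\le L$ gives $1-\mu\eta\ge\frac56$. So $\Phi_{t+1}\le(1-\mu\eta)\Phi_t+10\eta^2dL^3\alpha^2$, and by iteration
\[
\Phi_{T+1}\le(1-\mu\eta)^T\Phi_1+10\eta dL^3\alpha^2/\mu .
\]
Theorem~\ref{thm:sm_mu} follows from Eq.~\eqref{eq:phi1} and $\EE f(x_{T+1})-f^*\le\Phi_{T+1}+L\alpha^2/2$.

In the general case, bound the first two terms on the right of Eq.~\eqref{eq:phi} by $\Phi_t$ and telescope:
\[
\frac1T\sum_{t=1}^Ta_t\le\frac{2\Phi_1}{\eta T}+20\eta dL^3\alpha^2 .
\]
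Theorem~\ref{thm:nc} follows from Eq.~\eqref{eq:phi1} and $\EE\norm{\nabla f(x_t)}^2\le2a_t+2L^2\alpha^2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:sm} and~\ref{cor:nc}]
We have $\eta^2dL_0^2\le\alpha^2/9$ and $\eta dL\le1/10$. With the stated parameters, the bounds in Theorems~\ref{thm:sm}, \ref{thm:sm_mu} and~\ref{thm:nc} are therefore at most
\[
\frac{3R^2}{2\eta T}+\frac\varepsilon2,\qquad e^{-\mu\eta T}\Delta+\frac\varepsilon2,\qquad\frac{5\Delta}{\eta T}+\frac{3\varepsilon^2}8 .
\]
It suffices to take $T\ge3R^2/(\eta\varepsilon)$, $T\ge(\mu\eta)^{-1}\log(2\Delta/\varepsilon)$ and $T\ge8\Delta/(\eta\varepsilon^2)$, respectively. Substituting $\eta$ gives the stated orders.
\end{proof}

\section{Proofs of Section~\ref{sec:stoch}}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Let $n_t=y_t-f(x_t+\alpha u_t)$. Given all the directions and $\xi_0,\dots,\xi_{t-1}$, it has mean zero and second moment at most $\sigma_0^2$. Thus Eq.~\eqref{eq:mean} still holds, with the earlier samples included in the conditioning. Eq.~\eqref{eq:path} holds with $B_t+n_{t+1}-n_t$ in place of $B_t$. These three summands are orthogonal in $L^2$, because $B_t$ depends on neither $\xi_t$ nor $\xi_{t+1}$, and $n_t$ does not depend on $\xi_{t+1}$. Hence
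\[
G_1\le V(x_1)+2\nu,\qquad G_{t+1}\le\tfrac13G_t+\tfrac32\EE V(x_t)+3\nu .
\]

The bound $15dL_0^2$ on $G_t$ therefore grows by $\frac92\nu$. The bound on $\sum_tG_t$ in the proof of Theorem~\ref{thm:sm} grows by at most $\frac92\nu T$. Through Eq.~\eqref{eq:dist}, this adds at most $\frac92\eta\nu$ in Theorems~\ref{thm:main}, \ref{thm:ns_mu} and~\ref{thm:sm}.

The right sides of Eq.~\eqref{eq:phi1} and Eq.~\eqref{eq:phi} grow by $2L\eta^2\nu$ and $3L\eta^2\nu$, respectively. This adds at most $2L\eta^2\nu+3L\eta\nu/\mu\le4L\eta\nu/\mu$ in Theorem~\ref{thm:sm_mu}, and at most $8L\eta\nu/T+12L\eta\nu\le20L\eta\nu$ in Theorem~\ref{thm:nc}.
\end{proof}

\end{document}
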